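# Accelerated differential inclusion at the noise floor: sharp dimension-free rates for strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient errors of size $\delta$ leave a worst-case gap $\Phi=\delta^2/(2\mu)$ in the minimization of a $\mu$-strongly convex function. We determine how fast this floor can be approached, uniformly in the dimension. At the continuous level, consider finite-valued objectives and unit-mass inertial dynamics started at rest. For $K\ge6$ and $0<\sigma<1/2$, reducing the gap from $K\Phi$ to $(1+\sigma)\Phi$ takes time $\ln K/\sqrt{2\mu}+\ln(1/\sigma)/\sqrt\mu+O(1/\sqrt\mu)$. The lower bound covers every nonnegative scalar damping, including feedback laws and restarts. Thus the exponent of Luo's accelerated differential inclusion, which is not optimal without errors, is optimal at the floor. At the discrete level, the best linear factor for deterministic inexact proximal methods with fixed parameter $\lambda$ is $\rho^2$, where $(1-\rho)^2(1+\rho)=\lambda\mu/(1+\lambda\mu)$. For deterministic methods with inexact gradients of $L$-smooth functions, the best factor for the distance is $1-\sqrt{2\mu/L}+O(\mu/L)$.

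## 1 Introduction

We consider the perturbed inertial system
$$x''+a(t)x'+\partial f(x)\ni\xi,\qquad x(0)=x_0,\quad x'(0)=0. \tag{1.1}$$
Here $f$ is $\mu$-strongly convex, $\mu>0$, on a finite-dimensional Hilbert space $\mathcal H$, with minimizer $x^*$ and minimum $f^*$. The damping $a$ is a nonnegative scalar, and $\|\xi(t)\|\le\delta$ with $\delta>0$. A constant perturbation can shift the rest point by $\delta/\mu$. So the gap $f(x)-f^*$, and the smaller quantity $\frac\mu2\|x-x^*\|^2$, cannot be guaranteed to fall below the *noise floor*
$$\Phi:=\frac{\delta^2}{2\mu}.$$
We ask how long it takes to pass from a gap $K\Phi$ to a gap $(1+\sigma)\Phi$. Throughout, $K\ge6$ and $0<\sigma<1/2$.

The question comes from the accelerated differential inclusion of Luo [11],
$$\gamma x''+(\mu+\gamma)x'+\partial f(x)\ni\xi,\qquad\gamma'=\mu-\gamma. \tag{1.2}$$
In the time variable $\int\mathrm dt/\sqrt\gamma$, this is the inclusion in (1.1) with $a=(\mu+3\gamma)/(2\sqrt\gamma)$. The stationary choice $\gamma\equiv\mu$ gives the critical damping $a=2\sqrt\mu$, and the estimate of [11, Theorem 2.3] then bounds the gap by $Ce^{-\sqrt\mu t}+8\Phi$. Related perturbation estimates appear in [2, 19].

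Without perturbation, the exponent $\sqrt\mu$ can be improved. Aujol, Dossal and Rondepierre [3] obtained $\sqrt{2\mu}$ with $a=3\sqrt{\mu/2}$, and the exact exponent of each constant damping is known [3, 16]. Muehlebach and Jordan [12] derived lower bounds for unperturbed flows by linearizing at the minimizer. Closed-loop damping [1] and restarts [20] can behave quite differently from constant damping. On $\mu x^2/2$, for instance, undamped motion reaches the minimizer in finite time and can be stopped there.

We show that, up to an additive $O(1/\sqrt\mu)$, the answer to our question is
$$T_*:=\frac{\ln K}{\sqrt{2\mu}}+\frac{\ln(1/\sigma)}{\sqrt\mu}. \tag{1.3}$$
A prescribed damping succeeds at time $T_*+6/\sqrt\mu$ for all finite-valued $f$ (Theorem 2.3). On one smooth objective, whose dimension depends on $K$ and $\sigma$, every nonnegative scalar damping fails up to time $T_*-2/\sqrt\mu$, even if it is chosen with full knowledge of $f$ (Theorem 2.1). Hence the best exponent drops from $\sqrt{2\mu}$ to $\sqrt\mu$ near the floor. For the distance to the minimizer, (1.2) with $\gamma\equiv\mu$ attains both the floor and this exponent (Theorem 2.2).

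The same slowdown occurs for algorithms. For a proximal parameter $\lambda>0$, put $q=\lambda\mu/(1+\lambda\mu)$ and define $\rho_0,\rho\in(0,1)$ by
$$(1-\rho_0)^2=q,\qquad(1-\rho)^2(1+\rho)=q. \tag{1.4}$$
Then $\rho_0^2<\rho^2<\rho_0$. Inexact accelerated proximal methods were analysed in [17, 18], and the inexact proximal point algorithm (PPA) of [11, Theorem 3.2] has linear factor $\rho_0$. Without errors the best factor is $\rho_0^2$. This follows by applying the triple momentum method [21] and the lower bound of Drori and Taylor [6] to the Moreau envelope.

With errors, there are worst-case analyses and optimized schemes [4, 10], as well as rate–robustness trade-offs for momentum methods [7]. For a different kind of inexactness, lower bounds were given in [5] and optimal methods in [22]. To our knowledge, none of these works identifies the best linear factor at the floor.

We prove that this factor is exactly $\rho^2$ for deterministic methods with fixed $\lambda$ in unrestricted dimension. This holds for type-1 and type-3 errors, and for both the gap and the distance (Theorems 3.1–3.3). For smooth objectives with inexact gradients, we determine the best factor for the distance to leading order in $\mu/L$ (Theorem 4.1).

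As in [11], $\mathcal S^0_\mu$ denotes the proper closed $\mu$-strongly convex functions, and $\mathcal S^{1,1}_{\mu,L}$ those with an $L$-Lipschitz gradient. For $f\in\mathcal S^0_\mu$, the function
$$\psi(x):=f(x)-f^*-\frac\mu2\|x-x^*\|^2$$
is convex and nonnegative, and $\psi(x^*)=0$. We always take $x_0\in\operatorname{dom}f$. Multiplying $x,f,t,\lambda,L$ by $\mu/\delta,\ \mu/\delta^2,\ \sqrt\mu,\ \mu,\ 1/\mu$, respectively, reduces everything to
$$\mu=\delta=1,\qquad\Phi=1/2.$$
**Lemmas and proofs use this normalization unless stated otherwise.** We also translate so that $x^*=0$ and $f^*=0$ in upper bounds, and $x_0=0$ in lower bounds.

Section 2 constructs the hard objectives and treats the continuous problem. Sections 3 and 4 deal with inexact proximal mappings and inexact gradients. Two estimates on scalar sequences are proved in the appendix.

## 2 Lower Bound and Minimizing Property

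### 2.1 A family of hard objectives

Our objectives are built from affine pieces that can only be discovered one at a time. Such chains go back to [13], and sharp error-free versions appear in [6, 8]. The additional feature here is that the error cancels the part of each subgradient that would reveal unexplored directions.

**Lemma 2.1.** *Let $q\in(0,1)$, let $n_1,n_2\ge0$ be integers, and put $n=n_1+n_2$. Let $e_1,\dots,e_{n+1}\in\mathcal H$ be orthonormal. There are numbers $h_0\ge\dots\ge h_n>0$ and $U_k>0$, and vectors $x^*,g_k,\xi_k$ $(1\le k\le n)$ in the span of the $e_j$, such that*
$$\ell_k(x):=h_{k-1}+\langle g_k,x\rangle,\qquad u_k:=x^*-g_k+\xi_k$$
*satisfy the following.*

1. *$\|\xi_k\|\le1$ and $\ell_k(x^*)\le0$.*
2. *$u_k\in\operatorname{span}\{e_1,\dots,e_k\}$ and $\langle u_k,e_k\rangle=U_k$.*
3. *If $x\perp e_{k+1},\dots,e_{n+1}$ and $\langle x,e_k\rangle\le qU_k$, then $\ell_k(x)\ge h_k\ge\ell_j(x)$ for $k<j\le n$.*
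4. *$h_0+\frac12\|x^*\|^2\le3\rho_0^{-2n_1}$ and $\langle x^*,e_{n+1}\rangle^2\ge1+\frac12\rho^{2n_2}$.*

*The numbers, and the coordinates of the vectors, depend only on $q,n_1,n_2$.*

*Proof.* Take the sequences of Lemma A.1, put $\zeta_{n+1}=\sqrt{m_n}$, and let $t_k=\sum_{j>k}\zeta_je_j$, so that $\|t_k\|^2=m_k$. Define
$$x^*=t_0,\qquad g_k=-G_ke_k+(1-\kappa_k)t_k,\qquad\xi_k=-\chi_ke_k-\kappa_kt_k.$$
Then $\|\xi_k\|^2=\chi_k^2+\kappa_k^2m_k$ and $\ell_k(x^*)=h_{k-1}-G_k\zeta_k+(1-\kappa_k)m_k$, so (A.1) and (A.2) give item 1. Item 2 follows from $u_k=\sum_{j<k}\zeta_je_j+U_ke_k$. For $x$ as in item 3, we have $\ell_j(x)=h_{j-1}\le h_k$ when $j>k$, and $\ell_k(x)\ge h_{k-1}-qG_kU_k\ge h_k$. Item 4 is (A.3). ∎

Given $K$ and $\sigma$, we shall use the largest integers $n_1,n_2\ge0$ with
$$6\rho_0^{-2n_1}\le K,\qquad\rho^{2n_2}>2\sigma. \tag{2.1}$$
Their sum satisfies
$$n+2>\frac{\ln(K/6)}{\ln\rho_0^{-2}}+\frac{\ln(1/(2\sigma))}{\ln\rho^{-2}}. \tag{2.2}$$

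### 2.2 Inertial trajectories

**Definition 2.1.** Let $f\in C^1(\mathcal H)$ and let $\xi$ be continuous. A continuous curve $x$ is an *inertial trajectory* from $x_0$ if
$$x(t)=x_0+\int_0^t\!\!\int_0^sH(s,r)\big(\xi(r)-\nabla f(x(r))\big)\,\mathrm dr\,\mathrm ds$$
for some measurable real function $H$ with $|H|\le1$.

A solution of (1.1) corresponds to $H(s,r)=\exp(-\int_r^sa)$. Resetting the velocity to zero between $r$ and $s$ corresponds to $H(s,r)=0$. Nothing is assumed about how $H$ is chosen, so all feedback rules for $a\ge0$ are covered. The bound $|H|\le1$ fixes the mass and thereby excludes a mere rescaling of time. Hessian-driven and matrix-valued damping are not covered.

**Theorem 2.1.** *Given $\mu,\delta,K,\sigma$, there are a finite-dimensional $\mathcal H$, an $f\in\mathcal S^{1,1}_{\mu,L}$ for some $L$, a point $x_0$ with $f(x_0)-f^*\le K\Phi$, and a Lipschitz field $\Xi:\mathcal H\to\mathcal H$ with $\|\Xi\|\le\delta$, with the following property. For $0\le t\le T_*-2/\sqrt\mu$, every inertial trajectory from $x_0$ with $\xi(t)=\Xi(x(t))$ stays in a hyperplane whose points $z$ satisfy*
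$$f(z)-f^*\ge\frac\mu2\|z-x^*\|^2>(1+\sigma)\Phi.$$

*Proof.* Fix $q\in(0,1)$, to be taken small. Apply Lemma 2.1 in $\mathbb R^{n+1}$ with the choice (2.1). Put $\nu=h_n/(2n+2)$ and $\tilde\ell_k=\ell_k-2k\nu$ for $k\le n$. Add the piece $\tilde\ell_{n+1}=0$, with $g_{n+1}=\xi_{n+1}=0$ and $u_{n+1}=x^*$. Smoothing the maximum as in [15], define
$$f(x)=\frac12\|x-x^*\|^2+\frac\nu2+\max_\omega\Big\{\sum_{i=1}^{n+1}\omega_i\tilde\ell_i(x)-\frac\nu2\|\omega\|^2\Big\},$$
where $\omega$ runs over the probability simplex.

The maximizer $\omega(x)$ is the projection of $(\tilde\ell_i(x)/\nu)_i$ onto the simplex. It is therefore Lipschitz in $x$, and $\omega_j=(\tilde\ell_j/\nu-c)_+$ for some $c=c(x)$. Since every $\omega_i\le1$,
$$\omega_j(x)=0\quad\text{whenever}\quad\tilde\ell_j(x)\le\tilde\ell_i(x)-\nu\ \text{ for some }i. \tag{2.3}$$
The function $f$ is $1$-strongly convex, with Lipschitz gradient $x-x^*+\sum_i\omega_i(x)g_i$. By item 1 and (2.3), $\omega_{n+1}(x^*)=1$. Thus $x^*$ minimizes $f$, and $f^*=0$. Moreover,
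$$f(0)\le\tfrac12\|x^*\|^2+\tfrac\nu2+(h_0-2\nu)_+\le\tfrac12\|x^*\|^2+h_0\le K/2.$$

Set $\Xi(x)=\sum_i\omega_i(x)\xi_i$, so that $\|\Xi\|\le1$. The force along a trajectory is
$$F(t):=\Xi(x(t))-\nabla f(x(t))=\sum_i\omega_i(x(t))u_i-x(t).$$
Writing superscripts for coordinates, Definition 2.1 gives
$$|x^j(t)|\le\int_0^t(t-r)|F^j(r)|\,\mathrm dr. \tag{2.4}$$
Let $T_k$ be the infimum of the times at which $\omega_j(x(t))>0$ for some $j>k$, with $\inf\emptyset=\infty$. Then $0=T_0\le T_1\le\dots\le T_n$. For $t<T_k$ and $j>k$, item 2 gives $F^j=-x^j$. By (2.4) and Gronwall's inequality,
$$x^j(t)=0\qquad\text{for }j>k,\ t\le T_k. \tag{2.5}$$

Put $\Delta=\sqrt{2q/(1+q)}$. Suppose that $T_k$ is finite and $T_k\le T_{k-1}+\Delta$ for some $1\le k\le n$. The component $F^k$ vanishes before $T_{k-1}$ and equals $\omega_kU_k-x^k$ before $T_k$. Hence $B=\max_{[0,T_k]}|x^k|$ satisfies $B\le\frac12\Delta^2(U_k+B)$, that is, $B\le qU_k$. Item 3 and the choice of $\nu$ now give
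$$\tilde\ell_j(x(T_k))\le h_k-2(k+1)\nu\le\tilde\ell_k(x(T_k))-2\nu,\qquad k<j\le n+1.$$
By (2.3), these $\omega_j(x(t))$ vanish for $t$ near $T_k$. This contradicts the definition of $T_k$, so $T_n\ge n\Delta$.

By (2.5), the trajectory stays in $e_{n+1}^\perp$ up to time $n\Delta$. On this hyperplane $\|z-x^*\|^2>1+\sigma$, by item 4 and (2.1). Finally, as $q\to0$,
$$\Delta^{-1}\ln\rho_0^{-2}\to\sqrt2,\qquad\Delta^{-1}\ln\rho^{-2}\to1.$$
Thus (2.2) yields $\liminf_{q\to0}n\Delta\ge T_*-(\ln6)/\sqrt2-\ln2>T_*-2$, and a small $q$ finishes the proof. ∎

### 2.3 Minimizing property

In this subsection $f\in\mathcal S^0_\mu$ is finite-valued, and $\xi$ is measurable with $\|\xi\|\le\delta$. A solution of (1.1) is a $W^{2,\infty}_{loc}$ curve satisfying the inclusion almost everywhere, as in [11, Theorem 2.1]. In normalized form,
$$x''+ax'+x+g=\xi,\qquad g\in\partial\psi(x).$$
Convexity gives $\langle g,x\rangle\ge\psi(x)$, and $\frac{\mathrm d}{\mathrm dt}\psi(x)=\langle g,x'\rangle$ almost everywhere.

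**Lemma 2.2.** *Let $\beta>0$ solve $\beta'=(\beta^2-1)/2$, and let $a=\frac32\beta+\frac1{2\beta}$. Then*
$$\mathcal W:=f(x)+\tfrac12\|x'\|^2+\beta\langle x',x\rangle=\psi(x)+\tfrac12\|x'+\beta x\|^2+\tfrac12(1-\beta^2)\|x\|^2$$
*satisfies $\mathcal W'\le-\beta\big(\mathcal W-\frac12\|\xi\|^2\big)$ almost everywhere.*

*Proof.* Since $\langle x+g,x\rangle\ge f(x)+\frac12\|x\|^2$, differentiation gives
$$\mathcal W'+\beta\mathcal W\le\langle\xi,x'+\beta x\rangle+(\tfrac32\beta-a)\|x'\|^2+(\beta'-a\beta+\beta^2)\langle x',x\rangle-\tfrac\beta2\|x\|^2.$$
The two bracketed coefficients equal $-1/(2\beta)$ and $-1$. With $v=x+x'/\beta$, the right side is therefore $\beta\langle\xi,v\rangle-\frac\beta2\|v\|^2\le\frac\beta2\|\xi\|^2$. ∎

**Theorem 2.2.** *Let $f\in\mathcal S^0_\mu$ be finite-valued and let $x$ solve (1.1).*

*(a) If $a=2\sqrt\mu$, then $v=x+x'/\sqrt\mu$ satisfies*
$$\frac\mu2\|v(t)-x^*\|^2\le\Phi+e^{-\sqrt\mu t}\big(f(x_0)-f^*-\Phi\big),\qquad t\ge0.$$

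*(b) If $T>0$ and, on $[0,T)$,*
$$a=\sqrt\mu\Big(\frac{3\beta}2+\frac1{2\beta}\Big),\qquad\beta(t)=\tanh\frac{\sqrt\mu(T-t)}2, \tag{2.6}$$
*then $x$ extends continuously to $T$, and*
$$f(x(T))-f^*\le\Phi+\frac{f(x_0)-f^*-\Phi}{\cosh^2(\sqrt\mu T/2)}.$$

*Proof.* Lemma 2.2 gives
$$\mathcal W(t)-\tfrac12\le\exp\Big(-\int_{t_0}^t\beta\Big)\big(\mathcal W(t_0)-\tfrac12\big), \tag{2.7}$$
and $\mathcal W(0)=f(x_0)$. Part (a) is the case $\beta\equiv1$.

In (b), the energy $E=f(x)+\frac12\|x'\|^2$ obeys $E'\le\|x'\|\le E+\frac12$. So $x'$ is bounded and $x(T)$ exists. Since $\beta(t)\to0$, we have $f(x(T))\le\liminf_{t\to T}\mathcal W(t)$. It remains to insert $\int_0^T\beta=2\ln\cosh(T/2)$ into (2.7). ∎

**Theorem 2.3.** *Let $f\in\mathcal S^0_\mu$ be finite-valued, with $f(x_0)-f^*\le K\Phi$. Put $T=T_*+6/\sqrt\mu$. Use $a=3\sqrt{\mu/2}$ until $t_0=\ln K/\sqrt{2\mu}$, and the damping (2.6) afterwards. Then every solution of (1.1) satisfies $f(x(T))-f^*\le(1+\sigma)\Phi$.*

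*Proof.* The first stage is the flow of [3]. On $[0,t_0]$, put $z=x+x'/\sqrt2$ and $\mathcal V=\psi(x)+\|z\|^2$. Then $\mathcal V(0)\le K$ and $\sqrt2z'=\xi-g-z$, so
$$\mathcal V'=\sqrt2\big(\langle\xi,z\rangle-\langle g,x\rangle-\|z\|^2\big)\le\sqrt2\big(\sqrt{\mathcal V}-\mathcal V\big).$$
Together with $x'=\sqrt2(z-x)$, this gives
$$\sqrt{\mathcal V(t)}\le1+\sqrt Ke^{-t/\sqrt2},\qquad\|x(t)\|\le1+2\sqrt Ke^{-t/\sqrt2}.$$
At $t_0$ we thus have $\mathcal V\le4$ and $\|x\|\le3$. Since $x'+\beta x=\sqrt2z-(\sqrt2-\beta)x$,
$$\mathcal W(t_0)\le\psi(x)+(\|z\|+\|x\|)^2+\tfrac12\|x\|^2\le\tfrac{59}2.$$
Letting $t\to T$ in (2.7) as before, we obtain
$$f(x(T))-\tfrac12\le116\,e^{-(T-t_0)}=116\,e^{-6}\sigma<\sigma/2.\qquad∎$$

**Remark 2.1.** In case (a), $x(t)$ is an exponential average of $x_0$ and the past values of $v$. The Lyapunov function of [11] equals $\mathcal W+\frac12\|x\|^2$ in normalized form, so (2.7) and Jensen's inequality give
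$$f(x)-f^*+\frac\mu2\|v-x^*\|^2\le2\Phi+(2+\sqrt\mu t)e^{-\sqrt\mu t}\big(f(x_0)-f^*-\Phi\big).$$
Thus $8\Phi$ can be lowered to $2\Phi$. In Theorem 2.1 both $x$ and $v$ stay in the hyperplane. Hence, uniformly in the dimension, no damping lowers $2\Phi$, and none approaches $2\Phi$ with an exponent larger than $\sqrt\mu$.

**Remark 2.2.** The damping (2.6) is that of (1.2) in the limit $\gamma(0)\to0$, run backwards in time. Time reversal is known to exchange other performance criteria for unperturbed methods [9].

## 3 An Optimal Inexact Accelerated PPA

### 3.1 Inexact proximal mapping

Let $f\in\mathcal S^0_\mu$, fix $\lambda>0$, and put $\phi_y=f+\frac1{2\lambda}\|\cdot-y\|^2$. A point $w$ is a *type-1* or a *type-3 answer* to the query $y$ if, respectively,
$$\phi_y(w)\le\min\phi_y+q\Phi\qquad\text{or}\qquad\operatorname{dist}(0,\partial\phi_y(w))\le\delta.$$
These are the approximations of [11, 17], with precisions $\lambda\delta/\sqrt{1+\lambda\mu}$ and $\lambda\delta$. Since $\phi_y$ is $(\mu/q)$-strongly convex, every type-3 answer is of type 1. We prove upper bounds for type 1 and lower bounds for type 3, so both hold for both types.

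The following is a reformulation of [11, Lemma 3.1].

**Lemma 3.1.** *Let $w$ be a type-1 answer to $y$, and put $u=w+(w-y)/\lambda$. There is $\xi$ with $\|\xi\|\le1$ such that, for all $x\in\operatorname{dom}f$ and $\theta\in[0,1]$,*
$$\psi(w)\le\theta\psi(x)+\tfrac q2(1-\|\xi\|^2)+\langle\xi-u,w-\theta x\rangle.$$

*Proof.* Let $\bar w$ minimize $\phi_y$, and set $\xi=(w-\bar w)/q$. By strong convexity,
$$\phi_y(z)\ge\phi_y(w)-\tfrac q2+\tfrac1{2q}\|z-w+q\xi\|^2\qquad\text{for all }z.$$
Taking $z=w$ gives $\|\xi\|\le1$. Now $\phi_y$ is the sum of $\psi$ and a quadratic with Hessian $I/q$ and gradient $u$ at $w$. Subtracting this quadratic leaves
$$\psi(z)\ge\psi(w)-\tfrac q2(1-\|\xi\|^2)+\langle\xi-u,z-w\rangle.$$
Take $z=\theta x$ and use $\psi(\theta x)\le\theta\psi(x)$. ∎

### 3.2 Main results and proofs

Given parameters $b_k\in[0,\rho]$, put $\tau_k=q/(1-b_k)\in[q,1)$. Starting from $v_0=x_0$, consider
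$$\left\{\begin{aligned}
y_k&=v_k+\frac{b_k^2}{1-q}(x_k-v_k),\\
x_{k+1}&=\text{a type-1 answer to }y_k,\\
v_{k+1}&=(1-\tau_k)v_k+\tau_k\Big(x_{k+1}+\frac{x_{k+1}-y_k}{\lambda\mu}\Big).
\end{aligned}\right. \tag{3.1}$$
The scheme of [11, Theorem 3.2] has the same form, with $(b_k^2,\tau_k)$ replaced by $(\rho_0,\sqrt q)$.

The function $c(b)=(1-b)^2(1+b)/q-1$ decreases on $[0,\rho]$ from $1/q-1$ to $0$. For a horizon $N\ge1$, there is therefore a unique sequence in $[0,\rho)$ with
$$b_{N-1}=0,\qquad c(b_k)=b_k^2\,c(b_{k+1})\quad(0\le k<N-1). \tag{3.2}$$

**Theorem 3.1.** *Let $f\in\mathcal S^0_\mu$.*

*(a) If $b_k\equiv\rho$, then (3.1) satisfies, for all $k$,*
$$\frac\mu2\|v_k-x^*\|^2\le\Phi+\rho^{2k}\big(f(x_0)-f^*-\Phi\big).$$

*(b) If the $b_k$ are given by (3.2) and $n_0=\lceil1/(1-\rho)\rceil$, then*
$$f(x_N)-f^*\le\Phi+\rho^{2(N-n_0)}\big(f(x_0)-f^*-\Phi\big)_+.$$

A *deterministic method* chooses each query, and its output $\hat x$, as an arbitrary function of $x_0$, the problem parameters and the previous answers. No span condition is imposed.

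**Theorem 3.2.** *Let $n=n_1+n_2$ with integers $n_1,n_2\ge0$, and let $\dim\mathcal H\ge2n+2$. For every deterministic method with $n$ queries, there are a finite-valued $f\in\mathcal S^0_\mu$ and type-3 answers such that*
$$f(x_0)-f^*\le6\rho_0^{-2n_1}\Phi,\qquad f(\hat x)-f^*\ge\frac\mu2\|\hat x-x^*\|^2\ge\Big(1+\frac{\rho^{2n_2}}2\Big)\Phi.$$

**Theorem 3.3.** *Let $N(K,\sigma)$ be the least number of queries with which, in every dimension, some deterministic method guarantees $f(\hat x)-f^*\le(1+\sigma)\Phi$ for all $f\in\mathcal S^0_\mu$ with $f(x_0)-f^*\le K\Phi$. For either type of answer,*
$$-\frac3{\sqrt q}\le N(K,\sigma)-\frac{\ln K}{\ln\rho_0^{-2}}-\frac{\ln(1/\sigma)}{\ln\rho^{-2}}\le\frac7{\sqrt q}.$$
*The same bounds hold for the goal $\frac\mu2\|\hat x-x^*\|^2\le(1+\sigma)\Phi$.*

**Remark 3.1.** For fixed $K$ and $q$, Theorems 3.1 and 3.2 show that the best guaranteed excess over $\Phi$ after $N$ queries is of exact order $\rho^{2N}\Phi$. So the factor $\rho_0$ of [11] can be improved to $\rho^2$ while attaining the floor, and no further.

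The upper bounds rest on two lemmas. In their proofs we write
$$u=x_{k+1}+(x_{k+1}-y_k)/\lambda,\qquad r=u-v_k,\qquad d_k=v_k-x_k.$$
Since $x_{k+1}=qu+(1-q)y_k$, the scheme reads
$$x_{k+1}=v_k+qr-b_k^2d_k,\qquad v_{k+1}=v_k+\tau_kr. \tag{3.3}$$

**Lemma 3.2.** *Let $\mathcal E_k=\psi(x_k)+\frac12\|v_k\|^2-\frac12$ and $c_k=c(b_k)$. There is a vector $z_k$ such that $d_{k+1}=b_kz_k$ and*
$$\mathcal E_{k+1}+\frac{c_k}2\|z_k\|^2\le(1-\tau_k)\Big(\mathcal E_k+\frac{c_k}2\|d_k\|^2\Big).$$

*Proof.* Drop the index from $b,c,d,\tau$. We have $\tau-q=\tau b$ and $b^2+\tau c=1-\tau$. Put $z_k=\tau r+bd$ and $p=(x_{k+1}-(1-\tau)x_k)/\tau$. Then (3.3) gives $d_{k+1}=bz_k$ and $u-p=br-cd$.

Apply Lemma 3.1 with $\theta=1-\tau$, and use
$$2\langle\xi-u,p\rangle\le\|\xi\|^2+\|u-p\|^2-\|u\|^2,\qquad q(1-\|\xi\|^2)+\tau\|\xi\|^2\le\tau.$$
Adding half of the identity $\|v_{k+1}\|^2=(1-\tau)\|v_k\|^2+\tau\|u\|^2-\tau(1-\tau)\|r\|^2$, we get
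$$\mathcal E_{k+1}\le(1-\tau)\mathcal E_k+\frac\tau2\|br-cd\|^2-\frac{\tau(1-\tau)}2\|r\|^2.$$
The claim follows from
$$\tau\|br-cd\|^2+c\|\tau r+bd\|^2=(b^2+\tau c)\big(\tau\|r\|^2+c\|d\|^2\big).\qquad∎$$

The choice $b_k\equiv\rho_0$ is a proximal form of the triple momentum method [21]. We use it far from the floor.

**Lemma 3.3.** *If $b_k\equiv\rho_0$ and $f(x_0)\le K/2$, then $f(x_k)\le17/2$ whenever $K\rho_0^{2k}\le1$.*

*Proof.* Put $s=\sqrt q=1-\rho_0$, so that $\tau_k=s$. Let $\mathcal V_k=\psi(x_k)+\|v_k\|^2$ and $S=\sqrt{\mathcal V_{k+1}}+\rho_0\sqrt{\mathcal V_k}$. By (3.3),
$$x_{k+1}-\rho_0^2x_k=s(v_{k+1}+\rho_0v_k),\qquad su=v_{k+1}-\rho_0v_k.$$
Lemma 3.1 with $\theta=\rho_0^2$ therefore gives
$$\mathcal V_{k+1}-\rho_0^2\mathcal V_k\le s^2(1-\|\xi\|)+s\|\xi\|S.$$
If $S\ge s$, the right side is at most $sS$, and division by $S$ yields $\sqrt{\mathcal V_{k+1}}\le\rho_0\sqrt{\mathcal V_k}+s$. If $S<s$, the same inequality is immediate. Also $\|x_{k+1}\|\le\rho_0^2\|x_k\|+sS$ and $\mathcal V_0\le K$. By induction,
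$$\sqrt{\mathcal V_k}\le1+\rho_0^k\sqrt K,\qquad\|x_k\|\le1+2\rho_0^k\sqrt K.$$
For the stated $k$, this gives $f(x_k)\le\mathcal V_k+\frac12\|x_k\|^2\le17/2$. ∎

**Proof of Theorem 3.1.** We have $d_0=0$ and $\mathcal E_0=f(x_0)-\frac12$. In (a), $c_k=0$ and $1-\tau_k=\rho^2$, so Lemma 3.2 gives the result.

In (b), (3.2) implies $c_k\|z_k\|^2=c_{k+1}\|d_{k+1}\|^2$ for $k<N-1$. Also $d_N=0$, because $b_{N-1}=0$. Hence
$$f(x_N)-\tfrac12=\mathcal E_N\le\mathcal E_0\prod_{k=0}^{N-1}(1-\tau_k),$$
and Lemma A.2 bounds the product. ∎

**Proof of Theorem 3.2.** With the data of Lemma 2.1, take
$$f(x)=\tfrac12\|x-x^*\|^2+\max\{0,\ell_1(x),\dots,\ell_n(x)\}.$$
By items 1 and 4, $x^*$ is the minimizer, $f^*=0$, and $f(0)\le3\rho_0^{-2n_1}$. We choose the $e_j$ during the run.

Number the queries $y_1,\dots,y_n$. After receiving $y_k$, choose a unit vector $e_k$ orthogonal to $y_1,\dots,y_k$ and $e_1,\dots,e_{k-1}$. For a probability vector $\omega\in\mathbb R^k$, put
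$$w(\omega)=(1-q)y_k+q\sum_{i\le k}\omega_iu_i.$$
By item 2, this point is already determined, and it will be orthogonal to all later $e_j$. So the values $\ell_i(w(\omega))$ do not depend on later choices.

Assign to $\omega$ the set of probability vectors supported on the indices $i\le k$ that maximize $\ell_i(w(\omega))$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\omega$, and we answer $w=w(\omega)$.

Since $\langle w,e_k\rangle=q\omega_kU_k\le qU_k$, item 3 shows that $\ell_k(w)$ is positive and at least as large as every later piece. All pieces in the support of $\omega$ are thus active in the full maximum. Consequently $\partial\phi_{y_k}(w)$ contains
$$\sum_i\omega_ig_i+w-x^*+\frac{w-y_k}\lambda=\sum_i\omega_i(g_i-x^*+u_i)=\sum_i\omega_i\xi_i,$$
which has norm at most $1$. So $w$ is a type-3 answer.

Finally, choose $e_{n+1}$ orthogonal to the $2n+1$ vectors $y_1,\dots,y_n,e_1,\dots,e_n,\hat x$. Item 4 gives $\|\hat x-x^*\|^2\ge1+\frac12\rho^{2n_2}$. ∎

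**Proof of Theorem 3.3.** From (1.4),
$$\ln\rho_0^{-2}\ge2\sqrt q,\qquad\ln\rho^{-2}\ge2(1-\rho)\ge\sqrt{2q}.$$
Theorem 3.2 with the choice (2.1) shows that $N(K,\sigma)\ge n+1$ for either goal. The lower bound follows from (2.2), because
$$1+\frac{\ln6}{2\sqrt q}+\frac{\ln2}{\sqrt{2q}}<\frac3{\sqrt q}.$$

For the upper bound, take $\lceil\ln K/\ln\rho_0^{-2}\rceil$ steps with $b_k\equiv\rho_0$. By Lemma 3.3, the gap is then at most $17\Phi$. Restart from this point and apply Theorem 3.1(b) with horizon $n_0+\lceil\ln(16/\sigma)/\ln\rho^{-2}\rceil$. The total exceeds the two main terms by at most
$$3+\sqrt{2/q}+\frac{\ln16}{\sqrt{2q}}<\frac7{\sqrt q}.\qquad∎$$

## 4 An Inexact Accelerated Gradient Method

Now let $f\in\mathcal S^{1,1}_{\mu,L}$ with $L>\mu$. A query $y$ returns $\widehat\nabla f(y)$ with $\|\widehat\nabla f(y)-\nabla f(y)\|\le\delta$. This is the setting of [11, Section 4] without the nonsmooth term. The factor obtained there is $(1+\sqrt{\mu/(2L)})^{-1}$.

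### 4.1 The proposed algorithm

Put $s=\sqrt{2\mu/(L-\mu)}$, $\theta=1/(1+s)$ and $\tau=1-\theta$. Start from $y_0=v_0=x_0$ and $r_0=0$, and for $k\ge1$ set
$$\left\{\begin{aligned}
y_k&=\theta y_{k-1}+\tau v_{k-1}+\tfrac12\tau^2r_{k-1},\\
r_k&=y_k-\widehat\nabla f(y_k)/\mu-v_{k-1},\\
v_k&=v_{k-1}+\tau r_k.
\end{aligned}\right. \tag{4.1}$$

### 4.2 Rate of convergence

**Theorem 4.1.** *(a) For $f\in\mathcal S^{1,1}_{\mu,L}$ and $k\ge1$, the scheme (4.1) satisfies*
$$\frac\mu2\|v_k-x^*\|^2\le\Phi+2\theta^k\big(f(x_0)-f^*\big).$$

*(b) Theorem 3.2 holds for deterministic methods using inexact gradients, with $f\in\mathcal S^{1,1}_{\mu,L}$ and $q=\mu/L$ in (1.4).*

**Remark 4.1.** Both $\theta$ and $\rho^2$ equal $1-\sqrt{2\mu/L}+O(\mu/L)$, whereas the best error-free factor is $1-2\sqrt{\mu/L}+O(\mu/L)$. Unlike in Section 3, the bounds here match only to leading order, and the upper bound concerns only the distance.

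**Proof of Theorem 4.1.** (a) The gradient of $\psi$ is $\Lambda$-Lipschitz, where $\Lambda=L-1=2/s^2$. Note that $\tau^2/2=\theta^2/\Lambda$. By [14, Theorem 2.1.5],
$$\psi(z)\ge\psi(y)+\langle\nabla\psi(y),z-y\rangle+\tfrac1{2\Lambda}\|\nabla\psi(z)-\nabla\psi(y)\|^2.$$
Put $g_k=\nabla\psi(y_k)$ and $P_k=\psi(y_k)-\|g_k\|^2/(2\Lambda)\ge0$. Take $y=y_k$, and combine the choices $z=y_{k-1}$ and $z=0$ with weights $\theta$ and $\tau$:
$$P_k\le\theta P_{k-1}+\Big\langle g_k,\,y_k-\theta y_{k-1}+\frac\theta\Lambda g_{k-1}\Big\rangle-\frac1\Lambda\|g_k\|^2.$$
The point $u=v_{k-1}+r_k$ satisfies $\|u+g_k\|\le1$. Since $v_k=\theta v_{k-1}+\tau u$, it follows that
$$\|v_k\|^2\le\theta\|v_{k-1}\|^2+\tau\big(1-2\langle g_k,u\rangle-\|g_k\|^2\big)-\tau\theta\|r_k\|^2.$$
Set $Q_k=P_k+\frac12\|v_k\|^2-\frac12$ and $z_k=g_k+\theta r_k$. The last two inequalities and (4.1) give
$$Q_k+\frac\tau{2\theta}\|z_k\|^2\le\theta Q_{k-1}+\frac\theta\Lambda\langle g_k,z_{k-1}\rangle-\frac\tau\Lambda\|g_k\|^2. \tag{4.2}$$
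The last two terms sum to at most $\frac{\theta^2}{4\tau\Lambda}\|z_{k-1}\|^2=\frac\tau8\|z_{k-1}\|^2$. So the left side of (4.2) is at most $\theta$ times its previous value.

For $k=1$ we have $y_1=x_0$ and $z_0=g_0=g_1$. The right side of (4.2) is then at most $\theta(Q_0+\|g_0\|^2/\Lambda)\le2\theta f(x_0)$. This proves (a).

(b) Here we rescale so that $\mu=\delta=1-q$. Then $L=1/\lambda$ with $\lambda=q/(1-q)$, and $\Phi=(1-q)/2$. For $f\in\mathcal S^0_1$, the Moreau envelope $f_\lambda(y)=\min\phi_y$ belongs to $\mathcal S^{1,1}_{1-q,1/\lambda}$. It has the same minimizer and minimum as $f$, and its gradient is $(y-\bar w)/\lambda$, where $\bar w$ minimizes $\phi_y$; see [11, Section 2.1].

A type-3 answer $w$ for $f$ with error bound $1$ satisfies $\|w-\bar w\|\le q$. Hence $(y-w)/\lambda$ approximates $\nabla f_\lambda(y)$ within $q/\lambda=1-q$. A gradient method for $f_\lambda$ thus defines a proximal method for $f$, to which Theorem 3.2 applies. Finally, strong convexity gives
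$$f_\lambda(0)-f^*\le f(qx^*)-f^*+\frac{q^2}{2\lambda}\|x^*\|^2\le(1-q)\big(f(0)-f^*\big).$$
Both inequalities of Theorem 3.2 therefore pass to $f_\lambda$ after multiplication by $1-q$. ∎

## Appendix A. Two Auxiliary Estimates

**Lemma A.1.** *Let $q\in(0,1)$ and $n=n_1+n_2$. There are numbers $m_0>\dots>m_n>0$ and $h_0\ge\dots\ge h_n>0$, and numbers $G_k,U_k>0$ and $\chi_k,\kappa_k\ge0$ for $1\le k\le n$, such that, with $\zeta_k=\sqrt{m_{k-1}-m_k}$,*
$$U_k=\zeta_k+G_k-\chi_k,\qquad\chi_k^2+\kappa_k^2m_k\le1, \tag{A.1}$$
$$h_{k-1}+(1-\kappa_k)m_k\le G_k\zeta_k,\qquad qG_kU_k\le h_{k-1}-h_k, \tag{A.2}$$
$$h_0+\tfrac12m_0\le3\rho_0^{-2n_1},\qquad m_n\ge1+\tfrac12\rho^{2n_2}. \tag{A.3}$$

*Proof.* Put $\tau=1-\rho^2$. Define $m_k=2\rho_0^{2(k-n_1)}$ for $k\le n_1$, and $m_k=1+M_k$ for $k\ge n_1$, where
$$M_{n_1}=1,\qquad M_k=\rho^2M_{k-1}\big(1-\tfrac\tau2M_{k-1}\big).$$
Let $h_k=\rho_0m_k$ for $k<n_1$, and $h_k=\frac\rho{1+\rho}M_k$ for $k\ge n_1$. Since $2\rho_0\ge1-q=\rho+\rho^2-\rho^3\ge\rho$, we also have $h_{n_1}\le\rho_0m_{n_1}$.

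In particular $h_0\le m_0$, which gives the first part of (A.3). Next, $0<M_{n_1+j}\le\rho^{2j}$, so
$$M_n\ge\rho^{2n_2}\Big(1-\frac\tau2\sum_{j\ge0}\rho^{2j}\Big)=\frac12\rho^{2n_2}.$$
This is the second part.

For $k\le n_1$, take
$$\chi_k=\kappa_k=0,\qquad U_k=\frac{\zeta_k}{1-\rho_0},\qquad G_k=\rho_0U_k.$$
Then (A.1) holds. Also $G_k\zeta_k=\rho_0(1+\rho_0)m_{k-1}=h_{k-1}+m_k$ and $qG_kU_k=\rho_0\zeta_k^2\le h_{k-1}-h_k$, which is (A.2).

For $k>n_1$, note that $\zeta_k\le1$ and take
$$U_k=\frac{\zeta_k}\tau,\qquad G_k=\rho U_k,\qquad\chi_k=\frac{\rho\zeta_k}{1+\rho},\qquad\kappa_k=\sqrt{\frac{1-\chi_k^2}{m_k}}.$$
Again (A.1) holds. Since $q=\tau(1-\rho)$, we have $qG_kU_k=\frac\rho{1+\rho}\zeta_k^2=h_{k-1}-h_k$.

For the remaining inequality, write $M=M_{k-1}$. Then $\zeta_k^2=\tau M+\frac12\rho^2\tau M^2\ge\tau M$, and therefore
$$0\le D:=m_k-(1-\chi_k^2)=M-\Big(1-\frac{\rho^2}{(1+\rho)^2}\Big)\zeta_k^2\le\frac{2\rho^2}{1+\rho}M\le\rho^{3/2}M.$$
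Because $m_k\ge1$,
$$(1-\kappa_k)m_k=\frac D2+\frac12\Big(\sqrt{m_k}-\sqrt{1-\chi_k^2}\Big)^2\le\frac D2+\frac{D^2}2.$$
It follows that
$$h_{k-1}+(1-\kappa_k)m_k\le\frac{\rho+\rho^2}{1+\rho}M+\frac{\rho^3}2M^2=G_k\zeta_k.$$
The monotonicity of $h_k$ follows from (A.2). ∎

**Lemma A.2.** *For the parameters (3.2), $\prod_{k=0}^{N-1}(1-\tau_k)\le\rho^{2(N-n_0)}$.*

*Proof.* The claim is trivial for $N\le n_0$, so let $N>n_0$. Write $c_k=c(b_k)$. We have $(1-\tau_k)(1+c_k)=b_k^2+c_k$, and this equals $b_k^2(1+c_{k+1})$ for $k<N-1$. Backward induction gives
$$\prod_{k=j}^{N-1}(1-\tau_k)=\frac{c_j}{1+c_j}.$$

Put $s_k=c_k^{-1/2}$ and $s_N=0$, so that $s_{k+1}=b_ks_k$ for all $k<N$. Since $b_k\le\rho$,
$$(1-b_k)^2=\frac{q(1+c_k)}{1+b_k}\ge(1-\rho)^2c_k.$$
Thus $s_k-s_{k+1}\ge1-\rho$, and so $s_{N-n_0}\ge1$. Also $s_k\ge s_{k+1}/\rho$. Hence $c_0=s_0^{-2}\le\rho^{2(N-n_0)}$. ∎
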